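# Parallel Reflected SGD with Less Communication and No Extra Memory: Where Model Averaging Should Restart

Claude

*Autonomous unpublished manuscript*

## Abstract

In parallel restarted SGD, $N$ workers run SGD on their own data and periodically restart from the average of their models. Yu, Yang and Zhu showed that on non-convex problems it attains the rate $O(1/\sqrt{NT})$ in $T$ iterations with $O((NT)^{3/4})$ communication rounds. The known ways to lower this exponent for general non-identical data keep a second model-sized vector. This paper asks instead whether the average is the right place to restart, and shows that it is not. Suppose that, at every other round, each worker restarts from essentially the mirror image of its model through the average. Then $O((NT)^{5/8})$ rounds suffice for losses with Lipschitz Hessians. If some epochs may use negative learning rates, $O((NT)^{1/2+1/(4p)})$ rounds suffice under smoothness of order $p$. Neither method stores or sends anything but the current models. For learning rates of the usual order, we prove that both exponents are optimal among symmetric restart rules without memory.

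## 1 Introduction

We study $N\ge2$ workers that cooperate to solve

$$\min_{x\in\mathbb R^m} f(x)=\frac1N\sum_{i=1}^N f_i(x).\tag{1}$$

The functions $f_i$ are smooth, non-convex and in general different, and worker $i$ sees only stochastic gradients of $f_i$. A method has **linear speedup** if $T$ gradients per worker bring the expected squared gradient norm down to $O(1/\sqrt{NT})$.

**Parallel restarted SGD (PR-SGD)**, also called model averaging or local SGD, divides the iterations into epochs of length $I$. Every worker begins an epoch at the average of the models from the previous one. Yu, Yang and Zhu (2019) proved linear speedup for $I\le T^{1/4}/N^{3/4}$, that is, with $(NT)^{3/4}$ rounds. Later analyses weaken the assumptions and allow general mixing matrices, but give the same exponent for non-identical data (Yu, Jin and Yang 2019; Koloskova et al. 2020). Higher smoothness is known to help when the data are identical (Glasgow, Yuan and Ma 2022), and similar Hessians help in convex problems (Patel et al. 2026).

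The standard remedies spend memory. **Large-batch SGD** keeps a gradient accumulator, a **server learning rate** needs the previous average, and **SCAFFOLD** keeps control variates. Such methods need only $O(\sqrt{NT})$ rounds (Karimireddy et al. 2020; Fradin, Richtárik and Tyurin 2025). **Richardson–Romberg extrapolation** removes the leading bias on strongly convex problems by running two copies of the method (Mangold et al. 2025). By contrast, the all-reduce implementation suggested by Yu, Yang and Zhu needs one model per worker and no server.

Their proof uses two facts about a restart: it keeps the workers close together, and it does not move their average. Many restart points have both properties. They themselves contrast PR-SGD with **elastic averaging** (Zhang, Choromanska and LeCun 2015), which moves a worker only part of the way. This suggests a question. *If nothing may be stored but the current models, where should the workers restart, and how much communication does the best choice save?*

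We consider the rule $x_i\leftarrow\bar x+\beta(x_i-\bar x)$, where $\bar x$ is the node average. The coefficient $\beta$ and the learning rate $\gamma$ may change between epochs. For $T\ge N^3$ and learning rates of order at most $\sqrt{N/T}$, the number of rounds needed for linear speedup is $\Theta((NT)^e)$, with $e$ as follows.

| Allowed parameters | Lipschitz gradients | Lipschitz Hessians | Smoothness of order $p\ge2$ |
|---|---|---|---|
| $\gamma\ge0,\ \beta\ge0$ (plain or elastic averaging) | $3/4$ | $3/4$ | $3/4$ |
| $\gamma\ge0$, any $\beta$ | $3/4$ | $5/8$ | $5/8$ |
| any $\gamma$, any $\beta$ | $3/4$ | $5/8$ | $\frac12+\frac1{4p}$ |

The upper bound $3/4$ is the earlier work cited above. The other upper bounds and all the lower bounds are proved here. We do not improve on the round count of methods with extra memory. Rather, we determine how closely it can be approached without that memory.

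Restarting away from the average has precedents. The closest is **FedInit** (Sun, Shen and Tao 2023), which uses the same rule with a small fixed negative $\beta$. It is analyzed under Lipschitz gradients, where the table shows that the exponent cannot improve. **FedGA** (Dandi, Barba and Jaggi 2022) displaces the starting points to strengthen the first-order drift term, which it regards as a regularizer. **FedSplit** (Pathak and Wainwright 2020) combines reflections through the average with local proximal problems, whose centers must be stored.

Our cancellation is the one behind the spin echo and dynamical decoupling in physics (Hahn 1950; Viola and Lloyd 1998). Its higher-order version uses the splitting formulas of Yoshida (1990) and Suzuki (1990). Shaw and Whalley (2025) apply symmetric splitting to the order of mini-batches on a single machine. The second row of the table is an optimization counterpart of the order barrier for splitting with positive coefficients (Sheng 1989).

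## 2 Parallel Reflected SGD and Its Performance Analysis

**Assumption 1** (of order $p\ge1$).

1. **Smoothness:** Each $f_i$ is $p+1$ times continuously differentiable, and $\|\nabla^{j+1}f_i\|\le L_j$ in operator norm for $1\le j\le p$. We write $L=L_1$ and $\rho=L_2$.
2. **Bounded variance:** Given the past, the stochastic gradients of one iteration are unbiased, independent across workers, and have variance at most $\sigma^2$.
3. **Bounded dissimilarity and gap:** $\|\nabla f_i(x)-\nabla f(x)\|\le\kappa$ for all $i$ and $x$. The initial point satisfies $f(y^0)-\inf f\le\Delta$.

The second moment bound $G^2$ of Yu, Yang and Zhu allows $\sigma=G$ and $\kappa=2G$. Constants in $O(\cdot)$ depend on $p,L_j,\sigma,\kappa,\Delta$, and never on $N$, $T$ or $m$.

> **Algorithm 1: SGD with general restarts**
>
> 1. Set $x_i=y^0$ for all $i$.
> 2. For each epoch $s=1,\dots,S$:
>    - Each worker takes $K^s$ SGD steps on $f_i$ with learning rate $\gamma^s$.
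>    - The workers compute $\bar x=\frac1N\sum_i x_i$, and each sets
>
> $$x_i\leftarrow\bar x+\beta^s(x_i-\bar x).\tag{2}$$

Taking $\beta^s=0$ gives PR-SGD, in the form of Algorithm 2 of Yu, Yang and Zhu. Every linear rule $x_i\leftarrow\sum_jW_{ij}x_j$ that treats the workers symmetrically and leaves a common model unchanged has the form (2). The rule preserves $\bar x$ and costs one all-reduce. It can be applied in place, one block of coordinates at a time.

We define **Parallel Reflected SGD** by

$$\gamma^s=\gamma>0,\qquad K^s=I,\qquad \beta^s=\begin{cases}-(I-1)/I,& s\text{ odd},\\ 0,& s\text{ even}.\end{cases}\tag{3}$$

In an odd epoch each worker drifts away from the average in its own direction. The restart moves it to the opposite side, and in the even epoch the same drift carries it back. Its gradients are thus evaluated symmetrically about the average, and their first-order errors cancel. For two workers and large $I$, the reflection amounts to exchanging models.

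A **cycle** is a block of $J$ epochs that starts with all workers at one point $y$, uses $|\beta^s|\le1$, and ends with $\beta^s=0$. Let $y^+$ be the common point at its end. Let $\Psi(y)$ be the point that would be reached with exact gradients. Under (3), cycles have $J=2$. Throughout, $\eta=\gamma I$.

**Lemma 1.** *Under Assumption 1 with $p=2$, if $\eta L\le1/32$, then a cycle of (3) satisfies*

$$\|\Psi(y)-y+2\eta\nabla f(y)\|\le2\eta\Big(\tfrac14\|\nabla f(y)\|+\eta^2(32L^2\kappa+\rho\kappa^2)\Big).$$

*Proof.* Put $g=\nabla f(y)$ and $h_i=\nabla f_i(y)-g$, so that $\sum_ih_i=0$ and $\|h_i\|\le\kappa$. Let $x_{i,k}$, $0\le k<2I$, be the points at which worker $i$ evaluates its gradient. Since (2) preserves the average,

$$\Psi(y)=y-\frac\gamma N\sum_{i,k}\nabla f_i(x_{i,k}).\tag{4}$$

Each $x_{i,k}-y$ is a fixed linear combination of earlier gradients. The absolute values of its coefficients sum to at most $\eta$ in the first epoch, $3\eta$ just after the restart, and $4\eta$ in the second epoch. Hence $D=\max_{i,k}\|x_{i,k}-y\|$ satisfies $D\le4\eta(\|g\|+\kappa+LD)$, which gives $D\le8\eta(\|g\|+\kappa)$.

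If every gradient of worker $i$ were replaced by $h_i$, the evaluation points would be $z_{i,k}=y-\gamma a_kh_i$, where

$$(a_0,\dots,a_{2I-1})=\big(0,1,\dots,I-1,\ -(I-1),\dots,-1,0\big).$$

This replacement changes each gradient by at most $\|g\|+LD\le2\|g\|+8\eta L\kappa$. The same bound on the coefficients gives

$$\|\nabla f_i(x_{i,k})-\nabla f_i(z_{i,k})\|\le4\eta L\,(2\|g\|+8\eta L\kappa)\le\tfrac14\|g\|+32\eta^2L^2\kappa.\tag{5}$$

By Taylor's theorem, $\nabla f_i(z_{i,k})$ differs from $\nabla f_i(y)-\gamma a_k\nabla^2f_i(y)h_i$ by at most $\rho\eta^2\kappa^2/2$. The Hessian terms vanish on summing over $k$, because $\sum_ka_k=0$. Substituting this and (5) into (4) proves the lemma. ∎

The next lemma shows that noise does not undo the cancellation. It needs neither fourth moments nor smoothness of the individual sample losses.

**Lemma 2.** *Let Assumption 1 hold with $p\ge2$. Consider a cycle of $J$ epochs whose successive steps have real learning rates $\gamma_1,\dots,\gamma_n$. Put $\Gamma=\sum_k|\gamma_k|$ and $Q=\sum_k\gamma_k^2$, and suppose $L\Gamma\le1/4$. Then $y^+=\Psi(y)+B+M$, where, conditionally on $y$,*

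$$\|B\|\le3^{J-1}\rho\,\Gamma Q\sigma^2\ \text{ a.s.},\qquad \mathbb EM=0,\qquad \mathbb E\|M\|^2\le2\cdot9^{J-1}\frac{Q\sigma^2}N.$$

*Proof.* For a state $X=(x_1,\dots,x_N)$, let $\|X\|_1=\frac1N\sum_i\|x_i\|$ and $\|X\|_2^2=\frac1N\sum_i\|x_i\|^2$. An exact gradient step is $(1+|\gamma_k|L)$-Lipschitz in both norms. A restart is linear, with norm at most $3$ in $\|\cdot\|_1$ and at most $1$ in $\|\cdot\|_2$.

Let $\Phi_k(X)$ be the final average when the state just after step $k$ is $X$ and all later gradients are exact. Then

$$\|\Phi_k(X+U)-\Phi_k(X)\|\le3^{J-1}e^{L\Gamma}\|U\|_1.\tag{6}$$

Now linearize the run from $X+U$ about the run from $X$. Step $l>k$ creates a Taylor error whose $\|\cdot\|_1$ norm is at most

$$\tfrac12|\gamma_l|\,\rho\,e^{2L\sum_{j<l}|\gamma_j|}\,\|U\|_2^2.$$

The remaining linearized steps and restarts enlarge it by a factor of at most $3^{J-1}e^{L\sum_{j>l}|\gamma_j|}$. Summing over $l$ and using $e^{2L\Gamma}\le2$,

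$$\|\Phi_k(X+U)-\Phi_k(X)-D\Phi_k(X)U\|\le3^{J-1}\rho\,\Gamma\|U\|_2^2.\tag{7}$$

The actual state after step $k$ is $Z_k-\gamma_k\Xi_k$, where $Z_k$ is determined by the past and $\Xi_k$ collects the $N$ gradient errors. Telescoping gives

$$y^+-\Psi(y)=\sum_k\delta_k,\qquad \delta_k=\Phi_k(Z_k-\gamma_k\Xi_k)-\Phi_k(Z_k).$$

Let $\mathbb E_k$ denote expectation given everything before step $k$. Set $B=\sum_k\mathbb E_k\delta_k$ and $M=\sum_k(\delta_k-\mathbb E_k\delta_k)$. Since $\mathbb E_k\Xi_k=0$, (7) gives $\|\mathbb E_k\delta_k\|\le3^{J-1}\rho\Gamma\gamma_k^2\sigma^2$, which bounds $B$.

By (6), $\delta_k$ is $(3^{J-1}e^{L\Gamma}|\gamma_k|/N)$-Lipschitz in each of the $N$ independent errors. The Efron–Stein inequality therefore gives

$$\mathbb E_k\|\delta_k-\mathbb E_k\delta_k\|^2\le9^{J-1}e^{2L\Gamma}\gamma_k^2\sigma^2/N.$$

Martingale differences are orthogonal, so summing over $k$ bounds $M$. ∎

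**Lemma 3.** *Let $g=\nabla f(y)$ and $0<\tau\le1/(16L)$. Suppose $y^+=y-\tau(g+b)+M$, where $\|b\|\le\frac14\|g\|+b_0$ a.s., $\mathbb EM=0$ and $\mathbb E\|M\|^2\le\nu$. Then*

$$\mathbb Ef(y^+)\le f(y)-\tfrac\tau4\|g\|^2+\tfrac98\tau b_0^2+L\nu.$$

*Proof.* Smoothness gives

$$\mathbb Ef(y^+)\le f(y)-\tau\|g\|^2+\tau\|g\|\big(\tfrac14\|g\|+b_0\big)+L\tau^2\big(\tfrac54\|g\|+b_0\big)^2+L\nu.$$

Now use $\|g\|b_0\le\frac14\|g\|^2+b_0^2$ and $L\tau(\frac54\|g\|+b_0)^2\le\frac14\|g\|^2+\frac18b_0^2$. ∎

Let $y^r$ denote the common model after $r$ cycles.

**Theorem 1.** *Let Assumption 1 hold with $p=2$, and let $\gamma IL\le1/32$. After $R$ cycles, that is, $T=2IR$ iterations, Parallel Reflected SGD satisfies*

$$\frac1R\sum_{r=1}^R\mathbb E\|\nabla f(y^{r-1})\|^2\le\frac{4\Delta}{\gamma T}+5\gamma^4I^4\Big(32L^2\kappa+\rho\kappa^2+\frac{6\rho\sigma^2}I\Big)^2+\frac{72L\gamma\sigma^2}N.$$

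*Proof.* Apply Lemma 2 with $J=2$, $\Gamma=2\eta$ and $Q=2\gamma\eta$. Together with Lemma 1, it shows that each cycle satisfies the hypothesis of Lemma 3 with

$$\tau=2\eta,\qquad b_0=\eta^2\Big(32L^2\kappa+\rho\kappa^2+\frac{6\rho\sigma^2}I\Big),\qquad \nu=\frac{36\gamma\eta\sigma^2}N.\tag{8}$$

Sum over the cycles and divide by $\tau R/4=\gamma T/4$. ∎

**Corollary 1.** *If $\gamma=\frac{\sqrt N}{32L\sqrt T}$ and $1\le I\le T^{3/8}/N^{5/8}$, the bound in Theorem 1 is $O(1/\sqrt{NT})$.*

*Proof.* These choices give $32\gamma IL\le(NT)^{-1/8}$, so Theorem 1 applies and each of its terms has the stated order. ∎

Two consequences deserve mention.

- **Longer epochs:** The drift term of PR-SGD has order $\gamma^2I^2$, while here it has order $\gamma^4I^4$. The number of rounds falls from $(NT)^{3/4}$ to $(NT)^{5/8}$, and there is no new parameter to tune.
- **More workers:** The interval allowed for PR-SGD exceeds one only when $N<T^{1/3}$. Here it does so when $N<T^{3/5}$.

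## 3 Extensions

### 3.1 Unknown Time Horizon

Corollary 1 uses $T$ to set its parameters. Growing epochs remove this need at the cost of a logarithm.

**Theorem 2.** *Let Assumption 1 hold with $p=2$. In cycle $r$, use (3) with interval $I_r=\lceil r^{3/5}/N\rceil$ and learning rate $\eta_r/I_r$, where $\eta_r=r^{-1/5}/(32L)$. For every $R\ge N^{5/3}$, with $T=2\sum_{r\le R}I_r$, the number of rounds is $\Theta((NT)^{5/8})$ and*

$$\frac{\sum_{r\le R}\eta_r\,\mathbb E\|\nabla f(y^{r-1})\|^2}{\sum_{r\le R}\eta_r}=O\Big(\frac{\log(NT)}{\sqrt{NT}}\Big).$$

The proof is in the Supplement.

### 3.2 Higher Smoothness and Negative Learning Rates

The cancellation in Lemma 1 has a structural explanation that extends to every order. On states $X=(x_1,\dots,x_N)$, define

$$\mathcal A(X)=(-\nabla f_i(x_i))_i,\qquad \mathcal RX=(2\bar x-x_i)_i,\qquad \mathcal B=\mathcal R\circ\mathcal A\circ\mathcal R.$$

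Local training follows the vector field $\mathcal A$. The reflection $\mathcal R$ is a linear involution, so local training between two reflections follows $\mathcal B$. At a consensus state $X=(x,\dots,x)$ we have $\mathcal RX=X$, and hence

$$\mathcal A(X)+\mathcal B(X)=(\mathrm{Id}+\mathcal R)\mathcal A(X)=-2\,(\nabla f(x),\dots,\nabla f(x)).\tag{9}$$

For any $N$, centralized gradient flow is thus generated by the sum of just two fields. The workers can follow either one, and communicate only to switch. This lets us use the following classical result.

**Splitting formulas** (Yoshida 1990; Suzuki 1990; see Hairer, Lubich and Wanner 2006, Sections II.4–II.5). *For every $p$ there are real numbers $c_1,\dots,c_J$, whose odd-indexed terms sum to $1$ and whose even-indexed terms sum to $1$, with the following property. Take any smooth vector fields $\mathcal A,\mathcal B$ on a finite-dimensional space and any starting point. Follow $\mathcal A$ for time $c_1\eta$, then $\mathcal B$ for time $c_2\eta$, then $\mathcal A$ for time $c_3\eta$, and so on. The endpoint has the same Taylor expansion, through order $\eta^p$, as the flow of $\mathcal A+\mathcal B$ at time $\eta$.*

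The **order-$p$ cycle** has $J$ epochs of length $I$ with learning rates $c_1\gamma,\dots,c_J\gamma$. It uses $\beta=-1$ after every epoch but the last, and $\beta=0$ after the last.

**Theorem 3.** *Let Assumption 1 hold with $p\ge2$. There is a constant $\eta_0>0$ such that, if $0<\gamma I\le\eta_0$, then $R$ order-$p$ cycles with $T=JIR$ satisfy*

$$\frac1R\sum_{r=1}^R\mathbb E\|\nabla f(y^{r-1})\|^2=O\Big(\frac1{\gamma T}+(\gamma I)^{2p}+\gamma^2+\frac\gamma N\Big).$$

*In particular, for $T\ge N^3$, the choices $\gamma=\eta_0\sqrt{N/T}$ and $I=\lfloor\sqrt{T/N}\,(NT)^{-1/(4p)}\rfloor$ give linear speedup with $O((NT)^{1/2+1/(4p)})$ rounds.*

The proof is in the Supplement.

**Remark 1.** For $p=4$, let $\theta=1/(2-2^{1/3})$. One may take the seven coefficients

$$\tfrac\theta2,\quad\theta,\quad\tfrac{1-\theta}2,\quad1-2\theta,\quad\tfrac{1-\theta}2,\quad\theta,\quad\tfrac\theta2.$$

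The three middle epochs perform gradient ascent, and the exponent is $9/16$.

## 4 Matching Lower Bounds

We now show that no schedule improves these exponents. We normalize $L_1=\dots=L_p=\kappa=\Delta=1$.

**Theorem 4.** *Fix $p\ge1$, and consider Algorithm 1 in one of three classes:*

- *(a) arbitrary real $\gamma^s$ and $\beta^s$, for which we set $q=p$;*
- *(b) $\gamma^s\ge0$ and arbitrary real $\beta^s$, for which we set $q=2$;*
- *(c) $\gamma^s\ge0$ and $\beta^s\ge0$, for which we set $q=1$.*

*There is $c>0$, depending only on $p$, with the following property. For all $N\ge2$, $S\ge1$ and $\bar\gamma\in(0,1]$, there is a problem on $\mathbb R^3$ with exact gradients that satisfies Assumption 1. On this problem, every run in the class with $S$ epochs of any lengths and $|\gamma^s|\le\bar\gamma$ satisfies, at every iteration,*

$$\|\nabla f(\bar x)\|^2\ge c\,\min\Big\{S^{-\frac{2q}{2q+1}},\ \frac1{\bar\gamma S}\Big\}.$$

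The hard problem is a long gentle slope crossed by many gates. A worker can advance through a gate only while it is near the axis of the slope. Its own data push it sideways, so in each epoch it is near the axis only briefly, wherever it restarts.

*Proof.* **The problem.** Write $x=(u,v)\in\mathbb R^2\times\mathbb R$ and start at the origin. Let $e_i\in\mathbb R^2$ be the unit vector at angle $2\pi i/N$, so that $\sum_ie_i=0$. Fix two smooth functions:

- a $4$-periodic function $\omega$ with $|\omega'|\le1$ everywhere and $\omega'=1$ on $[0,1]$;
- a radial function $\chi$ on $\mathbb R^2$ with $\chi(0)=0$ and $\min\{\|u\|^2,1\}\le\chi(u)\le1$.

Let $\alpha\le1/20$ be a small constant depending on $p$, and let $0<\varepsilon\le\alpha/2$. Put

$$V=\frac1{4\varepsilon},\qquad w=(\varepsilon/\alpha)^{1/q}.$$

Let $\ell'$ be a translate of a fixed smooth nondecreasing function, equal to $-1$ on $(-\infty,V]$ and to $0$ on $[V+1,\infty)$. Define

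$$f_i(u,v)=-\tfrac12\langle e_i,u\rangle+\varepsilon\ell(v)+\phi_i(u,v),$$

where $\phi_i$ and the gate length $\lambda$ depend on the class:

| Class | $\lambda$ | $\phi_i(u,v)$ |
|---|---|---|
| (a) | $w$ | $\varepsilon\lambda\,\omega(v/\lambda)\,\chi(u/\lambda)$ |
| (b) | $1$ | $\alpha\,\omega(v)\,\chi(u)$ |
| (c) | $1$ | $\alpha\,\omega(v)\tanh(2\langle e_i,u\rangle)$ |

All derivatives of $\phi_i$ of orders $0,\dots,p+1$ are $O(\alpha)$. In class (a) this holds because $\varepsilon\lambda^{1-j}\le\varepsilon\lambda^{-p}=\alpha$ for $j\le p+1$. Choose $\alpha$ so that these derivatives, and those of $\varepsilon\ell$ of orders $1,\dots,p+1$, are at most $1/4$.

The smoothness and dissimilarity bounds then hold. The linear terms cancel in $f$, so $f(0)-\inf f\le\varepsilon(V+1)+\frac14\le1$. Moreover,

$$\partial_vf(0,v)=-\varepsilon\qquad\text{for all }v\le V.\tag{10}$$

**Reduction to two numbers.** At all times the state has the form $x_i=(d\,e_i,v)$, with $d$ and $v$ independent of $i$. Indeed, at such a state $\nabla_uf_i$ is a multiple of $e_i$, and neither this multiple nor $\partial_vf_i$ depends on $i$. A restart replaces $d$ by $\beta^sd$ and leaves $v$ unchanged. The node average is therefore $(0,v)$. By (10), it suffices to show that $v$ never exceeds $V$.

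**Time near the axis.** A step changes $d$ by $\gamma^s$ times a number in $[\frac14,\frac34]$. In particular, $d\ge0$ throughout in class (c). Within an epoch $d$ is monotone, so for $\gamma^s\neq0$ at most $8w/|\gamma^s|+1$ of its steps begin with $|d|<w$. Hence

$$\sum_{\text{steps that begin with }|d|<w}|\gamma^s|\le(8w+\bar\gamma)S.\tag{11}$$

**Motion in a gate.** The gates are the intervals $[4j\lambda,(4j+1)\lambda]$, $j\ge1$, contained in $[0,V]$. Since $V\ge10\lambda$, there are at least $V/(8\lambda)$ of them. When $v$ lies in a gate, $-\partial_vf_i$ is as follows.

- In class (a) it equals $\varepsilon(1-\chi(de_i/w))$. This lies in $[0,\varepsilon]$ and vanishes for $|d|\ge w$.
- In class (b) it equals $\varepsilon-\alpha\chi(de_i)$. This is at most $\varepsilon$, and is nonpositive for $|d|\ge w$.
- In class (c) it equals $\varepsilon-\alpha\tanh(2d)$. This is at most $\varepsilon$, and is nonpositive for $d\ge w$, because $\tanh(2w)\ge w$ for $w\le\frac12$.

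Learning rates are nonnegative in (b) and (c). So in every class, a step that begins in a gate increases $v$ by at most $\varepsilon|\gamma^s|\,\mathbf 1\{|d|<w\}$.

**Crossing all gates.** No step changes $v$ by more than $\lambda/2$, since the change is at most $2\varepsilon$ in class (a) and at most $\varepsilon+\alpha$ otherwise. Suppose that $v$ eventually exceeds $V$. For each gate, take the first time $v$ is to its right, and the last earlier time $v$ is to its left. The iterate after that earlier time lies in the left half of the gate. The following steps, up to the exit, all begin in the gate and together advance $v$ by at least $\lambda/2$. Summing over the gates and using (11),

$$\varepsilon(8w+\bar\gamma)S\ge\frac V{8\lambda}\cdot\frac\lambda2=\frac1{64\varepsilon}.$$

Equivalently, $8\alpha^{-1/q}\varepsilon^{2+1/q}S+\varepsilon^2\bar\gamma S\ge1/64$. This is false for $\varepsilon^2=c\min\{S^{-2q/(2q+1)},1/(\bar\gamma S)\}$ with $c$ small enough. Such a choice also satisfies $\varepsilon\le\alpha/2$. ∎

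**Corollary 2.** *With learning rates $|\gamma^s|\le\min\{1,O(\sqrt{N/T})\}$, linear speedup requires*

$$S=\Omega\big(\min\{(NT)^{\frac12+\frac1{4q}},\ T\}\big).$$

*For $T\ge N^3$, every exponent in the table of Section 1 is therefore tight.*

*Proof.* Require the bound of Theorem 4 to be $O(1/\sqrt{NT})$. If $T\ge N^3$, then $(NT)^{3/4}\le T$, so the first term of the minimum is the smaller. Class (a) contains the other two classes, which settles the column $p=1$. The matching upper bounds are Corollary 1, Theorem 3 and, for the exponent $3/4$, the known analysis of PR-SGD. ∎

**Remark 2** (the size of the learning rate). Noise forces the restriction in Corollary 2 whenever the rates are fixed in advance and comparable, say $\gamma\le|\gamma^s|\le a\gamma\le\frac12$ for a constant $a$. Take $f_i(x)=x^2/2$ and $y^0=1$, with additive noise of variance one. For any restart coefficients,

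$$\mathbb E(\bar x^t)^2\ge(1-2a\gamma)\,\mathbb E(\bar x^{t-1})^2+\gamma^2/N.$$

By induction, $\mathbb E\|\nabla f(\bar x^t)\|^2\ge\gamma/(2aN)$ for every $t$. Linear speedup thus needs $\gamma=O(\sqrt{N/T})$. For schedules that mix very large and very small rates, we claim only the bound of Theorem 4.

**Remark 3** (adaptive and nonlinear rules). The hard problem depends on the schedule only through $S$ and $\bar\gamma$, so the schedule may be adaptive. Parts (a) and (b) also hold if (2) is replaced by any map of the current models that commutes with relabeling the workers and with Euclidean isometries.

To see this, apply such a map to the state $(de_i,v)_i$. Reflection in the horizontal plane at height $v$ fixes this state, so the outputs have height $v$. The symmetries of the regular $N$-gon then force the outputs to be $(d'e_i,v)_i$ for some $d'$. The proof uses nothing else about a restart.

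## 5 Conclusion

The node average is the best restart point, up to constants, when only Lipschitz gradients are assumed. With one more derivative it is not: alternating reflection with averaging lowers the rounds needed for linear speedup from $(NT)^{3/4}$ to $(NT)^{5/8}$. Further progress requires ascent epochs, and with them the optimal exponent is $\frac12+\frac1{4p}$. These results are theoretical and assume that every worker takes part in every round. Partial participation and empirical evaluation are left open.

## Supplement

### Proof of Theorem 2

Apply Lemma 3 and (8) to cycle $r$. Since $NI_r\ge r^{3/5}$, the error terms have order $\eta_r^5+\eta_r^2/(NI_r)=O(1/r)$. Therefore

$$\tfrac12\eta_r\,\mathbb E\|\nabla f(y^{r-1})\|^2\le\mathbb Ef(y^{r-1})-\mathbb Ef(y^r)+O(1/r).$$

Sum over $r\le R$ and use $\sum_{r\le R}\eta_r\ge R^{4/5}/(32L)$. The weighted average is then $O(R^{-4/5}\log R)$. Finally, $R\ge N^{5/3}$ implies $NR\le R^{8/5}$, so $NT=\Theta(R^{8/5})$. The number of rounds is $2R$, and both claims follow. ∎

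### Proof of Theorem 3

The following lemma takes the place of Lemma 1.

**Lemma 4.** *Let $g=\nabla f(y)$. If $\eta$ is below a suitable constant, the order-$p$ cycle satisfies*

$$\|\Psi(y)-y+2\eta g\|=O\big(\eta^2\|g\|+\eta^{p+1}+\gamma\eta\big).$$

*Proof.* Every point visited equals $y$ plus a linear combination of earlier gradients, whose coefficients have total absolute value at most $3^J\eta\sum_j|c_j|=O(\eta)$. As in Lemma 1, all these points lie within $O(\eta(\|g\|+\kappa))$ of $y$. The signed learning rates of the cycle sum to $2\eta$, and restarts preserve the average. So the left side is $O(\eta^2(\|g\|+\kappa))$, which proves the claim when $\|g\|\ge1$.

Now assume $\|g\|\le1$. We use the norm $\|X\|_\infty=\max_i\|x_i\|$, in which $\|\mathcal R\|\le3$. Put $Y=(y,\dots,y)$.

*Step 1: passing to polynomials.* Replace each $f_i$ by its Taylor polynomial of degree $p$ at $y$. This leaves $g$ unchanged. The new gradients are bounded by a constant on the unit ball about $y$, so for small $\eta$ the new run also stays within $O(\eta)$ of $y$. There the old and new gradients differ by $O(\eta^p)$. The largest distance $D'$ between the two runs thus satisfies $D'\le O(\eta)(LD'+O(\eta^p))$. Hence $\Psi(y)$ changes by $O(\eta^{p+1})$.

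From now on, $f_i$, $f$, $\mathcal A$ and $\mathcal B$ refer to the polynomials. On the unit ball about $Y$, the two fields and their derivatives up to order $p+1$ are bounded by constants. These constants do not depend on $N$ or $m$, because $\mathcal A$ acts on each worker separately and $\|\nabla f_i(y)\|\le1+\kappa$.

*Step 2: passing to flows.* Epoch $j$ is Euler's method for $\mathcal A$, with $I$ steps of size $c_j\gamma$. Each step has local error $O(\gamma^2)$, and the rest of the cycle enlarges errors by at most a constant factor. Replacing all epochs by exact flows therefore changes $\Psi(y)$ by $O(\gamma\eta)$.

The flow of $\mathcal B$ is the flow of $\mathcal A$ conjugated by $\mathcal R$. So the resulting state before the last averaging is the endpoint $P(\eta)$ of the splitting formula started at $Y$, possibly followed by one application of $\mathcal R$. That application does not affect the average.

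*Step 3: applying the splitting formula.* Let $E(\eta)$ be the flow of $\mathcal A+\mathcal B$ from $Y$. Differentiating the flow equations and applying Gronwall's inequality bounds the derivatives of all three flows up to order $p+1$, in both time and starting point. These bounds involve only the constants of Step 1. By the chain rule, the $(p+1)$-th derivatives of $P$ and $E$ are bounded for small $\eta$. Their Taylor polynomials of degree $p$ agree, so

$$\|P(\eta)-E(\eta)\|_\infty=O(\eta^{p+1}).$$

By (9) and uniqueness of solutions, $E(t)=(x(t),\dots,x(t))$, where $\dot x=-2\nabla f(x)$ and $x(0)=y$. Gronwall's inequality gives $\|x(t)-y\|=O(\eta\|g\|)$ for $0\le t\le\eta$. Hence $x(\eta)=y-2\eta g+O(\eta^2\|g\|)$. Adding the errors of the three steps proves the lemma. ∎

**Completing the proof of Theorem 3.** The order-$p$ cycle has $\Gamma=O(\eta)$ and $Q=O(\gamma\eta)$. For small $\eta_0$, Lemma 2 gives $\|B\|=O(\gamma\eta^2)$ and $\mathbb E\|M\|^2=O(\gamma\eta/N)$.

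Decrease $\eta_0$ until the term $O(\eta^2\|g\|)$ in Lemma 4 is at most $\eta\|g\|/2$ and $\eta_0L\le1/32$. Lemma 3 then applies with

$$\tau=2\eta,\qquad b_0=O(\eta^p+\gamma),\qquad \nu=O(\gamma\eta/N).$$

Summing over the cycles and dividing by $\tau R/4=\gamma T/(2J)$ gives the stated bound.

For the stated parameters, $T\ge N^3$ ensures both $I\ge1$ and $\gamma^2=O(1/\sqrt{NT})$. Also $(\gamma I)^{2p}=O(1/\sqrt{NT})$, and the remaining two terms have the same order. The number of rounds is $T/I=O((NT)^{1/2+1/(4p)})$. ∎
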